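# Wyner's Common Information under Communication-Limited Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wyner's common information is the least rate of common randomness with which two separated processors can simulate a joint source, when the simulation is judged by someone who sees both output sequences. We determine the least rate when the judges are also separated. Each sees one sequence, both know the code, and they may exchange $nr$ nats in a bounded or unbounded number of rounds. For every finite source and every $r>0$, the rate needed to make their advantage vanish is
$$\inf_W\sup_U\max\{I(W;XU),I(W;YU)\},$$
where $W$ ranges over Wyner's auxiliary variables and $U$ over one-letter protocols of information cost at most $r$. The same rate governs the unnormalized Rényi divergences of orders in $(0,1]$. For normalized divergences of orders in $(0,1)$, and for the exponential strong converse, the infimum and supremum are interchanged. The two rates can differ, so the strong converse can fail. At all but countably many rates, the optimal advantage converges to the value of an explicit zero-sum game. With no communication, the rate for a symmetric source is the midpoint between its mutual information and its Wyner common information. The main tool is a soft-covering theorem that holds simultaneously for all partitions of the output space into rectangles.

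## I. Introduction

Who judges whether a distributed simulation has succeeded? In Wyner's problem [1], two processors share a random message and use it to generate sequences $X^n$ and $Y^n$ whose joint distribution should be close to $\pi_{XY}^n$. The least message rate is
$$C_{\mathsf{Wyner}}=\min_{P_{WXY}:\;P_{XY}=\pi_{XY},\;X-W-Y}I(W;XY).$$
Yu and Tan [2] asked how much this answer depends on the measure of closeness. They showed that it is the same for the total variation (TV) distance and for the Rényi divergences of orders in $(0,1]$, normalized or not. They also proved an exponential strong converse. For orders above one the rate can be larger; see their correction [3] and [4], [5]. Order $\infty$ gives the exact common information of Kumar, Li, and El Gamal [6], for which Yu [7] recently found a single-letter formula.

All these criteria describe a judge who holds both sequences. However, the reason to simulate in a distributed way is that the sequences are needed in different places. Their users can notice a defect in the correlation only through what they tell each other. We ask how much common randomness is needed to satisfy all users who communicate at a given rate.

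The closest earlier formulation that we know is Cuff's [8, Sec. III-D], which gives an achievable region for tests that see a limited time window. Hypothesis testing under a communication constraint goes back to Ahlswede and Csiszár [9], who took both hypotheses to be memoryless. Generators that fool two-party protocols were introduced, for independent uniform inputs, by Impagliazzo, Nisan, and Wigderson [10]. Wu and Xie [11] showed that knowing a random codebook of rate above the mutual information does not help to compress the channel output losslessly. Here the testers may process their sequences in any way, and they may interact.

### A. Main Contributions

For every finite source and every positive communication rate, we characterize the required common randomness under the TV distance and the Rényi divergences of orders in $(0,1]$. We also find the optimal TV distance at all but countably many rates. The robustness established in [2] depends on the judge being centralized. Against separated judges the rate can be smaller than $C_{\mathsf{Wyner}}$, normalization can matter, and the strong converse can fail.

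The main difficulty is that the test is chosen after the code. Each terminal can list the codewords compatible with its sequence, and the terminals can then try to find out whether their lists intersect. There are too many such tests for a direct union bound. We prove a soft-covering theorem that handles all of them at once. It shows that codebook-dependent communication does not raise the threshold rate of a random code.

Several ideas come from earlier work. The soft-covering proof replaces a set by a small random sample, as in Maurey's empirical method [12] and the fingerprints of Kleitman and Winston [13]. Our exponential bounds use change of measure, following Tyagi and Watanabe [14]. To allow unboundedly many rounds, we use the overlapping conditioning sets of Braverman, Rao, Weinstein, and Yehudayoff [15]. The converse uses the sampling protocol of Braverman and Rao [16] and conditioning on a few random coordinates, as in [17].

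### B. Notation

Alphabets are finite and logarithms are natural. We write $\pi=\pi_{XY}$, $|P-Q|=\frac12\sum|P-Q|$, and $[z]^+=\max\{z,0\}$. For $s\in(-1,0)$,
$$D_{1+s}(P\|Q)=\frac1s\log\sum P^{1+s}Q^{-s},$$
and $D_1=D$ is the relative entropy. Conditional divergences are averaged under their first argument. The information density is $\imath(A;B)=\log\frac{P_{A|B}(A|B)}{P_A(A)}$, and $T_{x^ny^n}$ is the joint type. We write $X_{<h}=(X_1,\dots,X_{h-1})$, and similarly for other ranges. A *rectangle* is a set $A\times B$. A quantity is *exponentially small* if it is at most $e^{-cn}$ for all large $n$, with $c>0$ and the threshold on $n$ independent of the code and the test.

We use two standard inequalities. If $P_{A|BC}$ does not depend on $C$, then
$$I_Q(A;C|B)\le D(Q_{A|BC}\|P_{A|BC}).\tag{1}$$
If $P_{A^n|B}=\prod_iP_{A_i|B}$, then
$$\sum_iD(Q_{A_i|B}\|P_{A_i|B})\le D(Q_{A^n|B}\|P_{A^n|B}).\tag{2}$$

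### C. Problem Formulation

A *code of rate $R$* consists of a uniform message $M$ with at most $e^{nR}$ values and channels $P_{X^n|M}$, $P_{Y^n|M}$. It generates
$$P_{X^nY^n}=\mathbb E\big[P_{X^n|M}P_{Y^n|M}\big].$$

Fix $r>0$ and $k\in\{1,2,\dots\}\cup\{\infty\}$. A *protocol* is a finite sequence of at most $k$ messages, sent alternately by Alice and Bob, with Alice first. Each message is a possibly random function of the speaker's input and the earlier messages.

A *test* is a deterministic protocol on inputs $(x^n,y^n)$ with at most $e^{nr}$ possible transcripts $\Pi$, after which each terminal announces one bit. The *outcome* $O$ consists of $\Pi$ and the two bits. The inputs that give a fixed outcome form a rectangle. Let $P_O$ and $\pi_O$ be the distributions of $O$ under the code and under $\pi^n$. Define
$$|P-\pi^n|_r=\max_{\text{tests}}|P_O-\pi_O|,\qquad D^{(r)}_{1+s}(P\|\pi^n)=\max_{\text{tests}}D_{1+s}(P_O\|\pi_O).$$
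A randomized test is a mixture of deterministic ones, so randomization does not increase these quantities.

Let $\Delta_n(R)$ be the infimum of $|P-\pi^n|_r$ over codes of rate $R$. Let $T_{1+s}(r)$ be the infimum of the rates at which some sequence of codes has $D^{(r)}_{1+s}\to0$. Define $\widetilde T_{1+s}(r)$ in the same way using $\frac1nD^{(r)}_{1+s}$.

## II. Main Results

Let $\mathcal W$ be the set of finite random variables $W$ with $X-W-Y$ and $(X,Y)\sim\pi$. Let $\mathcal U_r$ be the set of protocols $U$, run on one pair $(X,Y)\sim\pi$, whose information cost
$$\mathsf{IC}(U)=I(X;U|Y)+I(Y;U|X)$$
is at most $r$. We identify a protocol with its transcript. Under the joint distribution $P_{WXY}P_{U|XY}$, put
$$J(W,U)=\max\{I(W;XU),\,I(W;YU)\}.$$
This is what the better-informed terminal learns about $W$. Define
$$\overline C(r)=\inf_{W\in\mathcal W}\sup_{U\in\mathcal U_r}J(W,U),\qquad \underline C(r)=\sup_{U\in\mathcal U_r}\inf_{W\in\mathcal W}J(W,U),$$
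$$V(R)=\inf_\mu\sup_{U\in\mathcal U_r}\mu\{W:J(W,U)>R\},$$
where $\mu$ ranges over finitely supported distributions on $\mathcal W$. The function $V$ is nonincreasing.

**Theorem 1 (Rényi Common Informations).** *For every finite source, every $r>0$, and every $k$,*
$$T_{1+s}(r)=\overline C(r)\quad\text{for }s\in(-1,0],\qquad \widetilde T_{1+s}(r)=\begin{cases}\overline C(r)&s=0,\\ \underline C(r)&s\in(-1,0).\end{cases}$$
*For $R>\overline C(r)$ and $s\in(-1,0]$, the optimal $D^{(r)}_{1+s}$ is exponentially small.*

**Theorem 2 (TV Distance).** *Under the same assumptions, for every $R>0$,*
$$V(R^+)\le\liminf_{n\to\infty}\Delta_n(R)\le\limsup_{n\to\infty}\Delta_n(R)\le V(R^-).\tag{3}$$
*In particular, $\Delta_n(R)\to V(R)$ for all but countably many $R$. Moreover:*

1. *If $R>\overline C(r)$, then $\Delta_n(R)$ is exponentially small.*
2. *If $R<\overline C(r)$, then $\liminf\Delta_n(R)\ge\frac12$.*
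3. *If $R>\underline C(r)$, then $\limsup\Delta_n(R)<1$.*
4. *If $R<\underline C(r)$, then $1-\Delta_n(R)$ is exponentially small.*

*Remark 1.* For $k\ge2$ and $r\ge\log(|\mathcal X||\mathcal Y|)$, a test can disclose both sequences. The theorems then reduce to the results of [2] for the TV distance and for orders in $(0,1]$.

*Remark 2.* The formulas involve one copy of the source. We do not claim cardinality bounds for the auxiliary variables.

The next result evaluates the formulas. The cut norm [18] corresponds to tests with no communication.

**Corollary 1.**

1. *If $r\ge H(X|Y)$, then $\underline C(r)=\overline C(r)=C_{\mathsf{Wyner}}$. For a doubly symmetric binary source with crossover probability in $(0,\frac12)$, $\overline C(r)<C_{\mathsf{Wyner}}$ for every $r<H(X|Y)$.*

2. *The infimum of the rates at which the cut norm $\max_{A,B}|P(A\times B)-\pi^n(A\times B)|$ can vanish is*
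$$C_\square=\inf_{W\in\mathcal W}\max\{I(W;X),I(W;Y)\}.$$
*If $\pi(x,y)=\pi(y,x)$ for all $x,y$, then $C_\square=\frac12\big(I(X;Y)+C_{\mathsf{Wyner}}\big)$.*

3. *Let $(X,Y)$ be uniform on the six pairs in $\{0,1,2\}^2$ with $x\ne y$. Let $k\ge2$, $b=\log2$, and $0<r<b$. Then*
$$\underline C(r)=\log3-\frac{b(b-r)}{2b-r}\;<\;\log3-\frac{b-r}{2}=\overline C(r).$$

For the source in part 3, the strong converse fails, and the normalized and unnormalized rates differ at every order in $(0,1)$. The reason is that a code can use different variables $W$ on different parts of its message set. The testers must spend their communication without knowing which part is in use.

The achievability proofs rest on the following one-shot result.

**Theorem 3 (Soft Covering for All Rectangle Partitions).** *Let $P_{WXY}$ be a finite distribution with $X-W-Y$. Let $d\ge10$ be an integer such that every nonzero value of $P_{WXY}$ is at least $e^{-d}$. Let $1\le\tau\le e^d$ and $N\ge d^{13}\tau$. Draw $w_1,\dots,w_N$ independently from $P_W$, and put*
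$$\widehat P_{XY}=\frac1N\sum_{l=1}^NP_{X|W=w_l}P_{Y|W=w_l}.$$
*With probability at least $1-e^{-d}$, every function $O$ of $(X,Y)$ whose level sets are rectangles satisfies*
$$|\widehat P_O-P_O|\le P\big[\max\{\imath(W;XO),\imath(W;YO)\}>\log\tau\big]+\frac{10}{d}.\tag{4}$$

The choice $O=(X,Y)$ gives a soft-covering bound of the usual kind [1], [8], [19]. In (4), however, $O$ may depend on the codebook, and there is no penalty for its number of values.

We prove the converse in Section III and deduce Theorems 1 and 2 in Section IV. Theorem 3 and achievability are proved in Appendices A and B, and Corollary 1 in Appendix C.

## III. The Converse

We begin with two properties of $J$.

**Lemma 1.**

1. *If $0\le r'\le\mathsf{IC}(U)$, there is a protocol $U'$ with $\mathsf{IC}(U')=r'$ and $J(W,U')\ge J(W,U)-(\mathsf{IC}(U)-r')$ for all $W\in\mathcal W$.*
2. *For every $\eta>0$ there is a finite set $\mathcal N\subseteq\mathcal U_r$ such that every $U\in\mathcal U_r$ has some $U'\in\mathcal N$ with $|J(W,U)-J(W,U')|\le\eta$ for all $W\in\mathcal W$.*

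*Proof.* For part 1, Alice announces a coin flip in her first message, and $U$ is run with probability $r'/\mathsf{IC}(U)$. This scales $\mathsf{IC}(U)$, $I(W;U|X)$, and $I(W;U|Y)$ by that probability. The claim follows because
$$I(W;U|X)\le I(Y;U|X),\qquad I(W;U|Y)\le I(X;U|Y).\tag{5}$$

For part 2, write $I(W;XU)=\mathbb E\,\phi_U(P_{XY|W})$, where for distributions $q\ll\pi$,
$$\phi_U(q)=\mathbb E_\pi[L\log L],\qquad L=\mathbb E_\pi\Big[\frac{q(X,Y)}{\pi(X,Y)}\,\Big|\,X,U\Big].$$
The variable $L$ is bounded and Lipschitz in $q$, with constants depending only on $\pi$. Hence the functions $\phi_U$ are uniformly bounded and equicontinuous. The same holds with $Y$ in place of $X$. By the Arzelà–Ascoli theorem, this family of pairs of functions has a finite $\eta$-net in the uniform norm. ∎

The converse takes the following form.

**Proposition 1.** *Let $0<R<R'$ and $U^{(1)},\dots,U^{(K)}\in\mathcal U_r$. Put*
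$$v=\inf_\mu\max_j\mu\{W:J(W,U^{(j)})>R'\}.$$
*There is $c>0$ such that, for all large $n$ and every code of rate $R$, some test has a set $\mathcal F$ of outcomes with*
$$\pi_O(\mathcal F)\le e^{-cn},\qquad P_O(\mathcal F)\ge v-e^{-cn}.$$

We first ignore the cost of communication. Run each $U^{(j)}$ on each pair $(X_i,Y_i)$, with independent randomness, and let $\mathbf U^{(j)}$ be the resulting block of $n$ transcripts. For $\delta>0$, let $\mathcal E$ be the event $|T_{X^nY^n}-\pi|\le\delta$. Let $\mathcal A_j$ be the event that
$$P(X^n,\mathbf U^{(j)})\le e^{n\delta}\pi^n(X^n,\mathbf U^{(j)})\quad\text{and}\quad P(Y^n,\mathbf U^{(j)})\le e^{n\delta}\pi^n(Y^n,\mathbf U^{(j)}).\tag{6}$$
Here $P$ and $\pi^n$ include the protocols' randomness. Markov's inequality gives $\pi^n(\mathcal A_j^c)\le2e^{-n\delta}$.

**Lemma 2.** *Suppose $\inf_W\max_jJ(W,U^{(j)})>R$. For all small $\delta>0$ and all large $n$, every code of rate $R$ satisfies $P(\mathcal E\cap\bigcap_j\mathcal A_j)\le e^{-n\delta}$.*

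*Proof.* If the claim holds for one $\delta$, it holds for all smaller ones. If it fails, there are therefore codes with $n\to\infty$ and $\delta\to0$ for which the event has probability greater than $e^{-n\delta}$. Let $Q$ be $P$ conditioned on the event. Then $Q\le e^{n\delta}P$.

Let $Z_i\in\mathcal Z$ consist of $(X_i,Y_i)$ and the tuple $\vec U_i$ of all transcripts at time $i$. Put $\ell=\lceil n\sqrt\delta\rceil$. Choose a uniform permutation $\kappa$ of the coordinates and a uniform $G\in\{1,\dots,\ell\}$. Set
$$\mathcal S=\{\kappa(1),\dots,\kappa(G-1)\},\qquad i=\kappa(G),\qquad W=(M,\mathcal S,Z_{\mathcal S},i),$$
and write $Z=(X,Y,\vec U)$ for $Z_i$. Since $i$ is uniform, $|Q_{XY}-\pi|\le\delta$.

Under $P$, the variables $X$ and $Y$ are independent given $W$, and $\vec U$ is drawn from $P_{\vec U|XY}$. The chain rule over the first $\ell$ positions of $\kappa$ gives
$$I_Q(X;Y|W)+D(Q_{\vec U|XYW}\|P_{\vec U|XY})\le D(Q_{Z|W}\|P_{Z|W})\le\frac{n\delta}{\ell}\le\sqrt\delta.\tag{7}$$

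Let $F$ be one of the views $(X,U^{(j)})$ or $(Y,U^{(j)})$. By (6), $Q_{F^n}\le e^{2n\delta}\pi_F^n$. For each fixed $\mathcal S$, (2) gives
$$\sum_iD(Q_{F_i|MZ_{\mathcal S}}\|\pi_F)\le I_Q(MZ_{\mathcal S};F^n)+D(Q_{F^n}\|\pi_F^n)\le nR+\ell\log|\mathcal Z|+2n\delta.$$
Given $\mathcal S$, the index $i$ is uniform on at least $n-\ell$ values. Hence
$$I_Q(W;F)\le D(Q_{F|W}\|\pi_F)\le R+o(1).\tag{8}$$

The left sides of (7) and (8) are determined by $Q_Z$ and finitely many conditional entropies given $W$. By the support lemma [20, App. C], we may preserve these with an alphabet for $W$ whose size does not depend on $n$. Pass to a convergent subsequence. By (7), the limit has the form $P_{WXY}P_{\vec U|XY}$ with $W\in\mathcal W$. By (8), it satisfies $J(W,U^{(j)})\le R$ for all $j$. This is a contradiction. ∎

Next we implement one of these ideal tests within the communication budget.

**Lemma 3.** *Suppose $\mathsf{IC}(U)<r$. For all small $\delta>0$ and all large $n$, there is a protocol with shared randomness and at most $e^{nr}$ transcripts that does the following. The errors are exponentially small, uniformly in the inputs.*

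1. *If $|T_{x^ny^n}-\pi|\le\delta$, both terminals obtain the same $\mathbf U\sim P^n_{U|XY}(\cdot|x^n,y^n)$.*
2. *Bob raises an alarm if $|T_{x^ny^n}-\pi|>\delta$, and does not if $|T_{x^ny^n}-\pi|\le\delta/4$.*

*Proof.* For part 2, Alice adds to her first message her symbols at $\lceil\delta n\rceil$ shared random positions. Bob raises an alarm if the sampled joint type is more than $\delta/2$ from $\pi$. Hoeffding's inequality gives the claim.

For part 1, fix $\eta\in(0,\frac12)$ and consider message $t$ of $U$, sent by Alice, say. Let $c_t=I(X;U_t|YU^{t-1})$. With the symmetric definition for Bob's messages, $\sum_tc_t=\mathsf{IC}(U)$.

Let $\mathcal V$ be the set of possible blocks of $n$ such messages. Alice knows their desired product distribution $p$ on $\mathcal V$. Bob knows the product distribution $q$ whose factors are $(1-\eta)\pi_{U_t|YU^{t-1}}$ plus $\eta$ times the uniform distribution; undefined conditionals are chosen arbitrarily. In an ideal run on fixed inputs, $\log(p/q)$ is a sum of $n$ independent bounded terms. If $\delta$ is small enough and $|T_{x^ny^n}-\pi|\le\delta$, its mean is at most $n(c_t+3\eta)$. It therefore exceeds $n(c_t+4\eta)$ with exponentially small probability.

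The terminals share independent triples $(v_l,\xi_l,h_l)$, $l\ge1$, uniform on
$$\mathcal V\times[0,1]\times\{1,\dots,\lceil e^{n(c_t+6\eta)}\rceil\}.$$
Alice selects the first $l$ with $\xi_l\le p(v_l)$, so that $v_l\sim p$, and sends $h_l$. Bob searches for this hash value among the indices $l'\le|\mathcal V|e^{n\eta}$ with $\xi_{l'}\le e^{n(c_t+4\eta)}q(v_{l'})$. Alice's index is on his list except with exponentially small probability. The list has expected size at most $e^{n(c_t+5\eta)}$, so a hash collision has probability at most $e^{-n\eta}$.

Repeat this for each message. The total rate is below $r$ when $\eta$ and then $\delta$ are small enough. ∎

*Proof of Proposition 1.* We may assume $v>0$. By Lemma 1, after decreasing $R'$ slightly while keeping $R'>R$, we may also assume $\mathsf{IC}(U^{(j)})<r$ for all $j$. This does not decrease $v$.

Call $\mathcal J\subseteq\{1,\dots,K\}$ *feasible* if some $W_{\mathcal J}\in\mathcal W$ has $J(W_{\mathcal J},U^{(j)})\le R'$ for all $j\in\mathcal J$. For infeasible $\mathcal J$, choose $W_{\mathcal J}$ arbitrarily. Take $\delta$ small enough for Lemma 2 to apply to every infeasible set and Lemma 3 to every $U^{(j)}$.

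Given a code, let $\mathbf J$ be the random set of indices $j$ for which $\mathcal E\cap\mathcal A_j$ occurs. By Lemma 2, $\mathbf J$ is infeasible with probability at most $2^Ke^{-n\delta}$. Let $\mu$ be the distribution of $W_{\mathbf J}$. Some index $j$ satisfies $\mu\{W:J(W,U^{(j)})>R'\}\ge v$. Whenever $J(W_{\mathbf J},U^{(j)})>R'$, either $j\notin\mathbf J$ or $\mathbf J$ is infeasible. Thus
$$P(\mathcal E\cap\mathcal A_j)\le1-v+2^Ke^{-n\delta}.$$

Apply Lemma 3 to $U^{(j)}$. Alice announces 1 if her inequality in (6) fails. Bob announces 1 if his fails or if he raised an alarm. Let $\mathcal F$ be the event that someone announces 1. For some $c>0$ and all large $n$,
$$P(\mathcal F)\ge v-e^{-3cn},\qquad\pi^n(\mathcal F)\le e^{-3cn}.$$
Hence some fixed value of the shared randomness gives
$$P_O(\mathcal F)-e^{cn}\pi_O(\mathcal F)\ge v-e^{-cn}\ge0.$$
This implies both required bounds. ∎

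## IV. Proofs of Theorems 1 and 2

The following counterpart of Proposition 1 is proved in Appendix A.

**Proposition 2.** *Let $0\le R'<R$, let $\mu$ be finitely supported on $\mathcal W$, and put*
$$v=\sup_{U\in\mathcal U_r}\mu\{W:J(W,U)>R'\}.$$
*There are $c>0$ and codes of rate $R$ such that $P_{X^nY^n}\ll\pi^n$ and $|P-\pi^n|_r\le v+e^{-cn}$ for all large $n$.*

*Proof of Theorem 2.* Proposition 2 gives the upper bound in (3). For the lower bound, take $R'>R$ and a net $\mathcal N$ from Lemma 1 with $\eta<R'-R$. Then
$$\inf_\mu\max_{U\in\mathcal N}\mu\{W:J(W,U)>R'-\eta\}\ge V(R'),$$
and Proposition 1 applies.

For part 1, apply Proposition 2 to a single $W$ with $\sup_UJ(W,U)<R$, which gives $v=0$. For part 4, apply Proposition 1 to a single $U$ with $\inf_WJ(W,U)>R$, which gives $v=1$.

For part 3, take $\underline C(r)+\eta<R'<R$ and a net $\mathcal N$ of accuracy $\eta$. For each $U\in\mathcal N$, choose $W_U$ with $J(W_U,U)\le R'-\eta$. Choosing $W_U$ with $U$ uniform on $\mathcal N$ gives $v\le1-1/|\mathcal N|$ in Proposition 2.

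For part 2, take $R''=\overline C(r)-\eta>R$ and a net $\mathcal N$ of accuracy $\eta$. The vectors
$$\big(I(W;XU),I(W;YU)\big)_{U\in\mathcal N},\qquad W\in\mathcal W,$$
form a convex set, by time sharing. Each has a coordinate that is at least $R''$. By hyperplane separation, there are nonnegative weights $\lambda_U,\lambda'_U$ of total mass one such that
$$\sum_{U\in\mathcal N}\big(\lambda_UI(W;XU)+\lambda'_UI(W;YU)\big)\ge R''\quad\text{for all }W\in\mathcal W.$$
Let $U^{(1)}$ and $U^{(2)}$ time-share the protocols of $\mathcal N$ in proportion to $\lambda$ and $\lambda'$, respectively. If one family of weights is zero, choose that protocol arbitrarily in $\mathcal U_r$. Every $W$ then has $J(W,U^{(j)})\ge R''$ for $j=1$ or $j=2$. Proposition 1 applies with $v\ge\frac12$. ∎

*Proof of Theorem 1.* Let $R>\overline C(r)$ and use the codes from part 1 above. If $\pi_{\min}$ is the least nonzero value of $\pi$, every test has $L:=P_O/\pi_O\le\pi_{\min}^{-n}$. Hence
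$$D_{1+s}(P_O\|\pi_O)\le D(P_O\|\pi_O)=\mathbb E_\pi[L\log L-L+1]\le2|P_O-\pi_O|\Big(1+n\log\frac1{\pi_{\min}}\Big),$$
which is exponentially small.

Let $R<\overline C(r)$. The proof of part 2 gives a test with $P_O(\mathcal F)\ge\frac12-o(1)$ and $\pi_O(\mathcal F)\le e^{-cn}$. By data processing, $D^{(r)}_1\ge(\frac12-o(1))cn-\log2$. Also, $D^{(r)}_{1+s}$ stays away from zero, by the inequality $D_{1+s}(P\|Q)\ge2(1+s)|P-Q|^2$ for $s\in(-1,0]$ [21]. This determines $T_{1+s}(r)$ and $\widetilde T_1(r)$.

Now let $s\in(-1,0)$. If $R>\underline C(r)$, part 3 and the bound
$$\sum P_O^{1+s}\pi_O^{-s}\ge1-|P_O-\pi_O|$$
give codes with bounded $D^{(r)}_{1+s}$. If $R<\underline C(r)$, the proof of part 4 gives a test with $P_O(\mathcal F^c),\pi_O(\mathcal F)\le e^{-cn}$. Hölder's inequality on $\mathcal F$ and on $\mathcal F^c$ yields
$$\sum P_O^{1+s}\pi_O^{-s}\le e^{-cn|s|}+e^{-cn(1+s)}.$$
So $D^{(r)}_{1+s}$ grows linearly in $n$. ∎

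## V. Conclusion and Future Work

We have determined the common randomness needed to simulate a finite source for users who can communicate only at a limited rate. The threshold for undetectable simulation and the threshold for almost certain detection are the upper and lower pure-strategy values of one game. Both equal Wyner's common information once Alice can afford to describe her sequence to Bob.

We have not treated Rényi orders above one, where rare outcomes of a test matter. The exact exponents in Theorem 2, and closed forms for the doubly symmetric binary source at intermediate $r$, also remain open.

## Appendix A. Achievability

### A. Proof of Theorem 3

We use the following lower-tail bound. If $\xi_1,\dots,\xi_m$ are i.i.d. in $[0,b]$ with mean at most one, then
$$\Pr\Big[\frac1m\sum_i\xi_i<\mathbb E\xi_1-\epsilon\Big]\le e^{-m\epsilon^2/(2b)}.\tag{9}$$
It follows from the Chernoff bound and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$. After deleting symbols of probability zero, each alphabet has at most $e^d$ elements.

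*Step 1: Reduction to one rectangle.* Fix a rectangle $A\times B$ of probability $\nu>0$, and let $Q=P(\cdot|A\times B)$. Put
$$f(w)=P(A|w),\qquad g(w)=P(B|w),\qquad\rho(w)=\frac{f(w)g(w)}{\nu}.$$
Then $Q(w)=P(w)\rho(w)$, so $\mathbb E_P\rho=1$. The chain $X-W-Y$ also holds under $Q$.

For $\rho(w)>0$ and $Q(x)>0$, call $x$ *light for $w$* if $Q(w|x)\le\tau P(w)$. Equivalently,
$$\frac{Q(x|w)}{Q(x)}\le\frac\tau{\rho(w)}.\tag{10}$$
Let $\alpha(w)=Q(X\text{ is light for }w\mid w)$, and define $\beta(w)$ likewise for $Y$. Set both to zero when $\rho(w)=0$. By (10), $\alpha\rho\le\tau$.

If $A\times B$ is a level set of $O$, then $\mathbb E_P[\alpha\beta\rho]$ is the conditional probability, given this level set, that both information densities in (4) are at most $\log\tau$. It therefore suffices to show that, with probability at least $1-e^{-d}$, every rectangle of positive probability satisfies
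$$\frac{\widehat P(A\times B)}{\nu}=\frac1N\sum_l\rho(w_l)\ge\mathbb E_P[\alpha\beta\rho]-\frac{10}d.\tag{11}$$
Indeed, summing the resulting bounds on $[\nu-\widehat P(A\times B)]^+$ over the level sets gives (4).

*Step 2: A small family of lower bounds.* Let
$$\Theta=\{2^j/d:\ j=0,1,\dots,\ 2^j/d\le\tau\},\qquad\mathcal G=\{e^{j/d}:\ j\in\mathbb Z,\ -d^2<j\le1\}.$$
Then $|\Theta|\le2d$ and $|\mathcal G|\le e^d$. Every $z\in[e^{-d},1]$ has a rounding $\langle z\rangle\in\mathcal G$ with $e^{1/d}z\le\langle z\rangle\le e^{2/d}z$.

For $\theta\in\Theta$, put $m=\lceil6d^3\tau/\theta\rceil\le7d^3\tau/\theta$. Let $\mathcal H_\theta$ consist of all functions
$$h(w)=\frac1{c_0}\Big(\min_{1\le a\le2d^2}\frac1m\sum_{i=1}^m\frac{P(x_{ai}|w)}{c_{ai}}\Big)\Big(\min_{1\le a\le2d^2}\frac1m\sum_{i=1}^m\frac{P(y_{ai}|w)}{c'_{ai}}\Big),\tag{12}$$
with $x_{ai}\in\mathcal X$, $y_{ai}\in\mathcal Y$, and $c_0,c_{ai},c'_{ai}\in\mathcal G$. This family does not depend on the rectangle, and
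$$\log|\mathcal H_\theta|\le8d^3m+d\le57d^6\tau/\theta.\tag{13}$$

Let $\rho^*=[\alpha\beta-8/d]^+\rho$, so that $\rho^*\le\min\{\rho,\tau\}$. We claim that, for each rectangle and each $\theta\in\Theta$, some $h_\theta\in\mathcal H_\theta$ satisfies
$$h_\theta\le\rho\ \text{ everywhere},\qquad h_\theta\ge\rho^*\ \text{ wherever }\rho\ge\theta.\tag{14}$$

To see this, draw the $x_{ai}$ independently from $Q_X$ and the $y_{ai}$ from $Q_Y$. Take $c_{ai}=\langle Q(x_{ai})\rangle$, $c'_{ai}=\langle Q(y_{ai})\rangle$, and $c_0=\langle\nu\rangle$. All the numbers being rounded lie in $[e^{-d},1]$.

Fix $w$. Each average in the first minimum of (12) has mean at most $e^{-1/d}f(w)$. By Markov's inequality, it exceeds $f(w)$ with probability at most $e^{-1/d}$. The minimum of the $2d^2$ independent averages therefore exceeds $f(w)$ with probability at most $e^{-2d}$.

If $\rho(w)\ge\theta$, then for $Q(x)>0$,
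$$\frac{P(x|w)}{\langle Q(x)\rangle}\ge e^{-2/d}f(w)\xi(x),\qquad\xi(x)=\frac{Q(x|w)}{Q(x)}\,1\{x\text{ is light for }w\}.$$
By (10), $\xi\in[0,\tau/\theta]$, and its mean under $Q_X$ is $\alpha(w)$. By (9), each average is at least $e^{-2/d}f(w)[\alpha(w)-1/d]^+$, except with probability $e^{-3d}$.

The same bounds hold for the second minimum. Summed over all $w$, the failure probabilities total at most $2e^d(e^{-2d}+2d^2e^{-3d})<1$. Hence some choice gives $h_\theta\le\rho$ everywhere and, where $\rho\ge\theta$,
$$h_\theta\ge e^{-6/d}[\alpha-1/d]^+[\beta-1/d]^+\rho\ge\rho^*.$$
This proves (14).

*Step 3: The union bound.* Define the nondecreasing functions $\psi_\theta(z)=\min\{[z-\theta]^+,\theta\}$. Their sum over $\Theta$ is at most $z$ for all $z\ge0$, and at least $z-1/d$ for $z\le\tau$. By (14),
$$\psi_\theta(\rho^*)\le\psi_\theta(h_\theta)\le\psi_\theta(\rho)\quad\text{everywhere},$$
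because the left side vanishes where $\rho<\theta$. In particular, $\mathbb E_P\psi_\theta(h_\theta)\le1$.

For each $h\in\mathcal H_\theta$ with $\mathbb E_P\psi_\theta(h)\le1$, (9) gives
$$\Pr\Big[\frac1N\sum_l\psi_\theta(h(w_l))<\mathbb E_P\psi_\theta(h)-\frac1{2d^2}\Big]\le e^{-N/(8d^4\theta)}\le e^{-125d^6\tau/\theta}.$$
By (13), the probability that any of these events occurs, for any $\theta$, is at most $2de^{-68d^6}\le e^{-d}$. When none occurs, every rectangle satisfies
$$\frac1N\sum_l\rho(w_l)\ge\sum_\theta\frac1N\sum_l\psi_\theta(h_\theta(w_l))\ge\sum_\theta\mathbb E_P\psi_\theta(\rho^*)-\frac1d\ge\mathbb E_P\rho^*-\frac2d.$$
Since $\mathbb E_P\rho^*\ge\mathbb E_P[\alpha\beta\rho]-8/d$, this proves (11). ∎

### B. Proof of Proposition 2

Given $W^{(1)},\dots,W^{(K)}\in\mathcal W$, make them conditionally independent given $(X,Y)$, and take $n$ i.i.d. copies of the whole tuple. Write $\mathbf W^{(j)}$ for the block of copies of $W^{(j)}$. For a test with outcome $O$, define the event
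$$\mathcal B_j(R)=\big\{\max\{\imath(\mathbf W^{(j)};X^nO),\,\imath(\mathbf W^{(j)};Y^nO)\}>nR\big\}.$$
The following lemma is proved in Appendix B.

**Lemma 4.** *If $\sup_{U\in\mathcal U_r}\min_jJ(W^{(j)},U)<R$, then $\Pr\big(\bigcap_j\mathcal B_j(R)\big)$ is exponentially small, uniformly over tests.*

Let $\mu$ give mass $\mu_j>0$ to $W^{(j)}$. Choose $\gamma>0$ with $R'+14\gamma<R$. For each $j$, apply Theorem 3 to $(\mathbf W^{(j)},X^n,Y^n)$ with
$$\tau=e^{n(R'+\gamma)},\qquad d=\lfloor e^{n\gamma}\rfloor,\qquad N_j=\lfloor\mu_je^{nR}\rfloor.$$
Its hypotheses hold for all large $n$. Fix a codebook satisfying (4) for each $j$, and let the message be uniform over the disjoint union of their index sets. The resulting code has rate $R$ and satisfies $P_{X^nY^n}\ll\pi^n$. By convexity, every test has
$$|P_O-\pi_O|\le\sum_j\mu_j\Pr\big(\mathcal B_j(R'+\gamma)\big)+\frac{10}d+O(e^{-nR}).\tag{15}$$

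Suppose a set of indices $\mathcal J$ has $\sum_{j\in\mathcal J}\mu_j>v$. By the definition of $v$, every $U\in\mathcal U_r$ has $J(W^{(j)},U)\le R'$ for some $j\in\mathcal J$. Lemma 4 shows that the events $\mathcal B_j(R'+\gamma)$, $j\in\mathcal J$, occur together with exponentially small probability. There are at most $2^K$ such sets. Hence $\sum_j\mu_j1\{\mathcal B_j(R'+\gamma)\}\le v$ except with exponentially small probability. Substituting into (15) completes the proof. ∎

## Appendix B. Proof of Lemma 4

In this appendix, $P$ is the i.i.d. distribution and $W_i=(W_i^{(1)},\dots,W_i^{(K)})$. Suppose the lemma fails. Then there are tests with $n\to\infty$ for which $\bigcap_j\mathcal B_j(R)$ has probability $e^{-o(n)}$.

Split this event into $2^K$ parts according to which information density exceeds $nR$ for each $j$, and keep the most likely part. Each $j$ now has a fixed *side*, $X$ or $Y$. Let $Q$ be $P$ conditioned on that part. Then $D(Q\|P)\le n\delta$ for some positive $\delta=\delta_n\to0$. We construct a protocol $U$ with $\mathsf{IC}(U)\le r+o(1)$ and $J(W^{(j)},U)\ge R-o(1)$ for all $j$.

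*Step 1: Block entropies.* Entropies without a subscript refer to the original one-letter distribution. By (2) and convexity, the average one-letter marginal of $Q$ is within divergence $\delta$ of $P_{WXY}$. Therefore
$$H_Q(X^n|Y^n)=\mathbb E_Q\log\frac1{P(X^n|Y^n)}-D(Q_{X^n|Y^n}\|P_{X^n|Y^n})\ge nH(X|Y)-o(n),$$
and likewise with $X$ and $Y$ exchanged. Each message is determined by the speaker's input and the earlier messages. Hence
$$H_Q(\Pi|Y^n)+H_Q(\Pi|X^n)\le H_Q(\Pi)\le nr.$$
Combining these bounds gives
$$H_Q(X^n|Y^n\Pi)+H_Q(Y^n|X^n\Pi)\ge n\big(H(X|Y)+H(Y|X)-r\big)-o(n).\tag{16}$$
If $j$ has side $Y$, the event defining $Q$ gives
$$H_Q(\mathbf W^{(j)}|Y^n\Pi)\le\mathbb E_Q\log\frac1{P(\mathbf W^{(j)}|Y^nO)}+\log4\le n\big(H(W^{(j)})-R\big)+o(n).\tag{17}$$
The symmetric bound holds for side $X$.

We also need the following property of $P$, for all $c$ and $t$:
$$(W_{\le c},Y_{\le c})\ \text{ and }\ (W_{>c},X_{>c})\ \text{ are independent given }(X_{\le c},Y_{>c},\Pi^t).\tag{18}$$
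They are independent given $(X_{\le c},Y_{>c})$ alone. Fixing $\Pi^t$ restricts the inputs to a rectangle, which imposes separate conditions on $X_{>c}$ and $Y_{\le c}$. This proves (18).

*Step 2: Selecting a coordinate.* Let $\ell=\lceil n\sqrt\delta\rceil$. Choose $(g,h)$ uniformly among the pairs with $1\le g\le h\le n$ and $h-g<\ell$. There are at least $\ell(n-\ell)$ such pairs. Each value of $g$, and each value of $h$, has probability at most $1/(n-\ell)$. In particular, both marginals are within TV distance $o(1)$ of uniform.

Given $(g,h)$, choose $(i,\mathcal S_X,\mathcal S_Y)$ uniformly subject to
$$\mathcal S_X\cup\mathcal S_Y=\{1,\dots,n\}\setminus\{i\},\qquad|\mathcal S_X|=h-1,\qquad|\mathcal S_Y|=n-g.$$
Under $Q$, define
$$S=(i,\mathcal S_X,\mathcal S_Y,X_{\mathcal S_X},Y_{\mathcal S_Y}),\qquad(\hat W,\hat X,\hat Y)=(W_i,X_i,Y_i),\qquad\hat U=(S,\Pi).$$
After a uniformly random relabeling of the coordinates, this selection can be described in either of two ways:

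- **(a)** $i=h$, and $(S,\hat Y)$ reveals $(X_{<h},Y_{\ge g})$.
- **(b)** $i=g$, and $(S,\hat X)$ reveals $(X_{\le h},Y_{>g})$.

Relabeling preserves (16)–(18). Below, $\mathbb E$ averages over the relabeling and $(g,h)$.

*Step 3: One-letter entropies.* By (a),
$$H_Q(\hat X|\hat Y\hat U)\ge\mathbb E\,H_Q(X_h|X_{<h}Y^n\Pi)=\tfrac1nH_Q(X^n|Y^n\Pi)+o(1).$$
Description (b) gives the symmetric bound. By (16),
$$H_Q(\hat X|\hat Y\hat U)+H_Q(\hat Y|\hat X\hat U)\ge H(X|Y)+H(Y|X)-r-o(1).\tag{19}$$

Next let $Z_h=(W_h,X_h)$. By (1), by (18) with $c=h-1$, and by the chain rule,
$$\sum_hI_Q(Z_h;W_{<h}Y_{<h}|X_{<h}Y_{\ge h}\Pi)\le\sum_hD(Q_{Z_h|Z_{<h}Y^n\Pi}\|P_{Z_h|Z_{<h}Y^n\Pi})\le n\delta.$$
Consequently,
$$\sum_hH_Q(W_h^{(j)}|X_{<h}Y_{\ge h}\Pi)\le H_Q(\mathbf W^{(j)}|Y^n\Pi)+n\delta.$$
If $j$ has side $Y$, then (a), the inequality $g\le h$, and (17) give
$$H_Q(\hat W^{(j)}|\hat Y\hat U)\le\mathbb E\,H_Q(W^{(j)}_h|X_{<h}Y_{\ge h}\Pi)\le H(W^{(j)})-R+o(1).\tag{20}$$
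For side $X$, exchange the terminals, reverse the order of the coordinates, and use (b).

*Step 4: Approximation by a protocol.* Define $U$ as follows. Alice draws $S$ from $Q_{S|\hat X}$ and includes it in her first message. Message $t$ is drawn from $Q_{\Pi_t|\hat XS\Pi^{t-1}}$ for odd $t$, and from $Q_{\Pi_t|\hat YS\Pi^{t-1}}$ for even $t$. Undefined conditionals are chosen arbitrarily. This protocol has no more messages than the test. The chain rule gives
$$\begin{aligned}D(Q_{\hat W\hat X\hat Y\hat U}\|P_{WXY}P_{U|XY})={}&D(Q_{\hat X\hat Y}\|\pi)+I_Q(S;\hat Y|\hat X)+D(Q_{\hat W|\hat X\hat Y\hat U}\|P_{W|XY})\\&+\sum_{t\text{ odd}}I_Q(\Pi_t;\hat Y|\hat XS\Pi^{t-1})+\sum_{t\text{ even}}I_Q(\Pi_t;\hat X|\hat YS\Pi^{t-1}).\end{aligned}\tag{21}$$

Since $i$ is uniform, the first term is at most $\delta$. By (1), (b), and convexity, the second term is at most
$$\mathbb E\,D(Q_{Y_g|X^nY_{>g}}\|\pi_{Y|X})\le\frac{n\delta}{n-\ell}.$$
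By convexity and (2), the third term is at most $\frac1n\sum_iD(Q_{W_i|X^nY^n}\|P_{W|XY})\le\delta$.

For the sum over odd $t$, use (b) and fix the relabeling and $h$. Under $P$, Alice's message $\Pi_t$ is independent of $Y_{\le h}$ given $(X_{\le h},Y_{>h},\Pi^{t-1})$, by (18). Hence (1) gives
$$\begin{aligned}\sum_{t\text{ odd}}\sum_{g\le h}I_Q(\Pi_t;Y_g|X_{\le h}Y_{>g}\Pi^{t-1})&=\sum_{t\text{ odd}}I_Q(\Pi_t;Y_{\le h}|X_{\le h}Y_{>h}\Pi^{t-1})\\&\le\sum_tD(Q_{\Pi_t|X_{\le h}Y^n\Pi^{t-1}}\|P_{\Pi_t|X_{\le h}Y^n\Pi^{t-1}})\le n\delta.\end{aligned}$$
This bound does not depend on the number of messages. There are $n$ values of $h$, and each pair $(g,h)$ has probability at most $1/(\ell(n-\ell))$. So the sum over odd $t$ in (21) is at most $n^2\delta/(\ell(n-\ell))=o(1)$. The sum over even $t$ is treated symmetrically, using (a).

Thus (21) is $o(1)$. By Pinsker's inequality, the two distributions in (21) are within TV distance $o(1)$.

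For distributions within TV distance $\epsilon$, the values of $H(A|B)$ differ by at most $2\epsilon\log|\mathcal A|+(1+\epsilon)h_2(\frac\epsilon{1+\epsilon})$, where $h_2$ is the binary entropy [22]. This does not depend on the alphabet of $B$. Hence (19) and (20) transfer to $P_{WXY}P_{U|XY}$. They give $\mathsf{IC}(U)\le r+o(1)$ and $J(W^{(j)},U)\ge R-o(1)$ for all $j$. By Lemma 1, we can reduce the cost to at most $r$ while losing $o(1)$ in $J$. This contradicts the hypothesis. ∎

## Appendix C. Proof of Corollary 1

*Part 1.* We always have $J(W,U)\le I(W;XY)$. Equality holds for $U=X$, whose cost is $H(X|Y)$. This proves the first assertion.

For the doubly symmetric binary source, Wyner's optimal $W$ is a uniform bit observed through two independent binary symmetric channels [1]. For each $y$, the two posteriors $P_{W|X=x,Y=y}$ are at a TV distance $\zeta>0$. Suppose
$$I(W;XY)-I(W;YU)=D(P_{W|XY}\|P_{W|YU})\le\eta.$$
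Estimate $X$ from $(Y,U)$ by choosing the posterior closest to $P_{W|YU}$. By Pinsker's and Markov's inequalities, the error probability is at most $2\eta/\zeta^2$. For small $\eta$, Fano's inequality then gives
$$\mathsf{IC}(U)\ge H(X|Y)-h_2(2\eta/\zeta^2).$$
The same argument applies to $I(W;XU)$. Thus, for $r<H(X|Y)$, $\sup_{U\in\mathcal U_r}J(W,U)<C_{\mathsf{Wyner}}$.

*Part 2.* By (5), $\overline C(r)\le C_\square+r$. The cut norm is at most $|P-\pi^n|_r$ for every $r>0$. So Theorem 2 shows that every rate above $C_\square$ is achievable.

Conversely, suppose the cut norm vanishes. Then $|P_{X^n}-\pi_X^n|\to0$, so $H_P(X^n)\ge nH(X)-o(n)$. Also, $P_{X_iY_i}\to\pi$ uniformly in $i$. Let $i$ be a uniform index and put $W=(M,i)$. Then $X_i-W-Y_i$, and
$$nR\ge I_P(M;X^n)\ge nH(X)-o(n)-nH_P(X_i|W).$$
Hence $I_P(W;X_i)\le R+o(1)$, and likewise for $Y$. The support lemma and compactness give $R\ge C_\square$.

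Finally, every $W\in\mathcal W$ satisfies
$$I(W;X)+I(W;Y)=I(W;XY)+I(X;Y).$$
So $C_\square\ge\frac12(C_{\mathsf{Wyner}}+I(X;Y))$. For symmetric $\pi$, equal time sharing between an optimal $W$ and its mirror image attains this bound.

*Part 3.* Let $W_t$ announce an independent coin flip and then reveal $X$ with probability $t$ and $Y$ otherwise. Put $r_1=I(X;U|Y)$ and $r_2=I(Y;U|X)$. Since $H(X)=H(Y)=\log3$ and $H(X|Y)=H(Y|X)=b$, every protocol satisfies
$$J(W_t,U)=\log3-\min\{t(b-r_1),\,(1-t)(b-r_2)\}.\tag{22}$$
Every nonnegative pair with $r_1+r_2\le r$ is attained by a *revealing protocol*. It discloses $X$ with probability $r_1/b$, discloses $Y$ with probability $r_2/b$, and otherwise discloses nothing.

We next show that no other $W$ does better against revealing protocols. The support of $\pi$ contains no $2\times2$ rectangle, so each value of $W$ determines $X$ or determines $Y$. Retain only the name and value of a determined coordinate. This does not increase $J$. The resulting variable is specified by the probability $t(x,y)$ of naming $X$.

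For a revealing protocol, $J$ is convex in $t(\cdot,\cdot)$ and invariant under simultaneous permutations of the three symbols. These permutations act transitively on the six pairs. Averaging over them replaces $t(\cdot,\cdot)$ by a constant $t$, the same for all revealing protocols, without increasing $J$.

Both values can therefore be computed from (22):
$$\overline C(r)=\log3-\max_t\min\{t,1-t\}(b-r)=\log3-\frac{b-r}2,$$
$$\underline C(r)=\log3-\min_{r_1+r_2\le r}\Big(\frac1{b-r_1}+\frac1{b-r_2}\Big)^{-1}=\log3-\frac{b(b-r)}{2b-r}.$$
The last minimum is attained at $(r_1,r_2)=(r,0)$, because the expression in parentheses is convex and increasing. ∎
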